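# How High Must the Hurdle Be? Testing Pervasive Factors after Extensive Data Mining

Claude

*Autonomous unpublished manuscript*

**Abstract**

A published factor survives a search of unknown size, and multiple-testing hurdles rise with that size. We show that for the risk prices of pervasive factors the rise stops. We study $p$ tradable controls observed at $T>p$ dates, any number of test assets fixed in advance, and i.i.d. residuals. For factors that explain at least a share $s$ of residual variance, we construct a test whose hurdle is computed from the test assets and the controls. With Gaussian residuals, it controls the probability of any false discovery in finite samples, up to a term that is negligible until the number of trials is exponential in $T-p$. For fixed $s$, subexponential searches, and factors correlated with the controls' pricing-error portfolio, the required $t$-statistic is asymptotically at most a constant plus a number $w\le s^{-1/2}$ that does not depend on the search. Once the number of trials exceeds a bound depending only on $s$, no valid procedure, even one that sees every discarded trial, can lower this worst-case requirement by more than an absolute constant. We also obtain the exact exponential search size at which, in the worst case, every test fails.

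Key words: Factors, Risk Price, Data Mining, Multiple Testing, Two-Pass Estimation, Minimax Testing.

## 1 Introduction

Feng, Giglio and Xiu (2017, 2020) ask how useful factors can be told apart from factors that look significant because of data mining. They test a new factor's risk price while controlling for the existing "zoo", and present this as an alternative to the $t$-statistic hurdle of 3 proposed by Harvey et al. (2016). Their theory, however, treats the new factor as chosen before the data are seen. Multiple-testing corrections allow for a search, but they require the number of trials or the trials themselves. A referee has neither.

This paper determines what a search costs a risk-price test. The two-pass $t$-statistic belongs to a portfolio whose weights are the factor's exposures. If the factor is pervasive, that portfolio must lie near the few directions in which returns vary most. Millions of different factors then amount to a few distinct tests. A researcher can also mine the estimated exposures, but moving a sample correlation by a fixed amount takes exponentially many trials.

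We work with $n$ prespecified test assets, $p$ tradable controls, $T>p$ dates, and $J$ candidates, which need not be tradable. Residuals are i.i.d. and independent of the controls. We impose no sparsity and do not restrict $n$. Neither the zoo nor any candidate needs to price the assets. A candidate's *strength* is the share of the assets' residual variance that it explains. Its *relevance* is its residual correlation with the portfolio whose weights are the zoo's pricing errors. There are four results.

First, we give a test with a strength floor $s$ and a small correlation margin $\varepsilon$. Under Gaussian residuals, the probability of certifying any false factor is at most the nominal level plus a term of order $J(1-\varepsilon^2)^{\nu/2}$, where $\nu\approx T-p$ (Theorem 1). A second guarantee holds for every series whatsoever, even one built with hindsight: if it is certified, its two-pass portfolio has a positive true alpha.

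Second, we identify the hurdle (Proposition 1 and Theorem 2). Fix $s$ below the variance share of the leading residual principal component, and let $\log J=o(\nu)$. The test detects every factor of strength at least $s$ and non-vanishing relevance whose population $t$-statistic exceeds $w+O(1)$. The number $w\le s^{-1/2}$ depends only on $s$ and the residual eigenvalues. Validity and power extend asymptotically to sub-Gaussian residuals if no date has high leverage.

Third, this hurdle is optimal up to an additive constant (Theorem 3). In the Gaussian model, for every residual covariance matrix and every $J$ above a bound $J_0(s)$, some factor with population $t$-statistic at least $w-O(1)$ is nearly undetectable by any given valid procedure. This includes procedures that know the covariance matrix and see all $J$ candidates.

Fourth, we locate the point at which protection ends (Theorem 4). In the Gaussian model, pervasive factors with relevance $\rho$ and diverging $t$-statistics can withstand about $(1-\rho^2)^{-\nu/2}$ trials. The exponent cannot be improved in the worst case.

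These results give a new reading of familiar cutoffs. If the zoo leaves $K$ pervasive components in returns, the limiting 5% critical value is at most that of a $\chi_K$ variable: 1.96, 2.45, 2.80 and 3.08 for $K=1,\dots,4$. For pervasive factors, the hurdle counts the risks that the zoo has missed, not the factors that researchers have tried.

Our work is related to several literatures. The first concerns data snooping. White (2000), Romano and Wolf (2005), Chordia et al. (2020), Giglio et al. (2021) and Chen and Dim (2023) work with an observed collection of trials. Harvey et al. (2016) extrapolate to the unobserved ones, and Chen (2022) argues that hurdles obtained in this way are weakly identified. McCloskey and Michaillat (2024) derive critical values from a model of the researcher's behavior. We need only an upper bound on $J$, which may be exponentially large.

The second concerns factor strength. Kan and Zhang (1999) and Anatolyev and Mikusheva (2022) study how useless and weak factors distort two-pass inference. Kozak et al. (2018) give economic reasons for priced risk to lie in high-variance directions. We show that strength also limits the gains from mining.

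The third is simultaneous inference, from which we borrow our main tools. Protection against all directions is due to Scheffé (1953), whose hurdle here is of order $\sqrt n$. Bohrer (1967) restricts the directions to a cone, and Berk et al. (2013) apply the principle to model selection. Gaussian widths of cones are studied by Amelunxen et al. (2014), and spurious correlations by Fan et al. (2018). We treat a nuisance parameter as in Berger and Boos (1994), and calibrate as in rotation tests (Langsrud, 2005). The converse in Theorem 4 is a resolvability argument in the style of Han and Verdú (1993). To our knowledge, the saturation of the hurdle for risk prices, its optimality among all procedures, and the exact search limit are new.

Section 2 presents the test. Section 3 proves limits for all tests, and Section 4 concludes. Formal assumptions and proofs are in the appendix.

## 2 Methodology

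### 2.1 Model Setup

Let $r_t\in\mathbb R^n$ and $h_t\in\mathbb R^p$ be excess returns on the test assets and the zoo. The candidates are $g_{1t},\dots,g_{Jt}$. We assume

$$r_t=\alpha+\beta h_t+e_t,\qquad g_{jt}=c_j+\eta_j^\top h_t+z_{jt}. \tag{1}$$

The vectors $(e_t,z_{1t},\dots,z_{Jt})$ are centered, i.i.d. over $t$, and independent of the $T\times p$ matrix $H$ of zoo returns. All probabilities are conditional on $H$, and $(\iota,H)$ has full column rank, where $\iota$ is a vector of ones. The matrix $\Sigma=\mathrm{Var}(e_t)$ is any positive definite matrix. Dependence among candidates is arbitrary. We normalize $\mathrm{Var}(z_{jt})=1$, which our test does not need to know.

Write $C_j=\mathrm{Cov}(e_t,z_{jt})$. The risk price of candidate $j$ is

$$\lambda_j=C_j^\top\alpha/\|C_j\|^2,$$

with $\lambda_j=0$ if $C_j=0$. If a stochastic discount factor linear in $(g_{jt},h_t)$ prices $r_t$ and $h_t$, then $\alpha=C_j\lambda_j$ and $\lambda_j$ is its loading on $g_{jt}$. This is the parameter of Feng, Giglio and Xiu. Otherwise $\lambda_j$ is the population cross-sectional slope, as in the misspecification analysis of Kan et al. (2013). This case matters because a mined factor may be useless even though the zoo is incomplete.

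To *certify* candidate $j$ is to declare $\lambda_j>0$. Negative prices are covered by adding $-g_j$ to the family. A procedure has *level* $\delta$ if, for all parameter values,

$$\mathrm P(\text{some } j \text{ with } \lambda_j\le0 \text{ is certified})\le\delta. \tag{2}$$

This bound holds however the reported factor is chosen. It also covers adaptive searches, provided that the family contains every factor definition the search could have produced.

Let $\mathbb M_H$ project off the columns of $H$. Put $T_0=\|\mathbb M_H\iota\|^2$ and $a=\sqrt{T_0}\,\alpha$. Strength, relevance and signal are

$$s_j=\frac{\|C_j\|^2}{\mathrm{tr}\,\Sigma},\qquad \rho_j=\frac{C_j^\top a}{\sqrt{a^\top\Sigma a}},\qquad \mu_j=\frac{C_j^\top a}{\sqrt{C_j^\top\Sigma C_j}}, \tag{3}$$

whenever the denominators are nonzero. The signal $\mu_j$ is the population $t$-statistic of the two-pass portfolio $C_j$.

### 2.2 Challenges with Standard Hurdles

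Suppose that residuals are Gaussian, $\alpha=0$, and $\Sigma$ is known. Let $Z_1,\dots,Z_n$ be the standardized alpha estimates.

If $\Sigma=I$ and the candidates are the individual assets, the largest statistic is about $\sqrt{2\log n}$. No fixed hurdle is valid for such weak factors.

Now let $\Sigma=\mathrm{diag}(n,1,\dots,1)$ and $g_{jt}=(r_{1t}/\sqrt n+r_{jt})/\sqrt2$ for $j\ge2$. Every candidate has strength above $1/4$. The statistic for its own time-series alpha is $(Z_1+Z_j)/\sqrt2$, whose maximum still diverges. But its two-pass statistic is $(nZ_1+Z_j)/\sqrt{n^2+1}$, which is essentially $Z_1$ for every $j$. Protection therefore requires both strength and the cross section.

Two difficulties remain. The matrix $\Sigma$ is unknown and may have more rows than there are dates. Moreover, when $\alpha\ne0$, a search can find pure noise whose estimated exposures line up with the true pricing errors.

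### 2.3 A Placebo-Calibrated Two-Pass Test

For a nonzero positive semidefinite matrix $V$, define

$$\mathcal B(s,V)=\{b:\|b\|=1,\ b^\top Vb\ge s\,\mathrm{tr}V\},\qquad W_s(\xi;V)=\sup_{b\in\mathcal B(s,V)}\frac{\xi^\top V^{1/2}b}{\|Vb\|}, \tag{4}$$

with $\sup\emptyset=0$. Given alpha estimates $\xi$ and covariance $V$, this is the largest two-pass statistic available to a factor of strength at least $s$.

Choose a floor $s\in(0,1)$, a margin $\varepsilon\in(0,1)$, and integers $1\le k\le B$. Set

$$\delta=\frac{k}{B+1},\qquad \nu=T-p-1-B,$$

and assume $\nu\ge2$. Let $R$ be the $T\times n$ matrix of returns. The test has three steps.

**(1) Rotation.** Let $q_0=\mathbb M_H\iota/\sqrt{T_0}$. Using only $H$, choose an orthonormal basis $(q_1,\dots,q_B,Q)$ of the orthogonal complement of $(\iota,H)$, where $Q$ has $\nu$ columns. Compute

$$Y=R^\top q_0,\qquad \xi_\ell=R^\top q_\ell\ \ (1\le\ell\le B),\qquad F=Q^\top R/\sqrt\nu,\qquad \widehat\Sigma=F^\top F.$$

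Here $Y$ is $\sqrt{T_0}$ times the least-squares alpha. The $\xi_\ell$ are placebo alphas with mean zero.

**(2) Hurdle.** Let $\widehat c$ be the $k$th largest of $S(\xi_1),\dots,S(\xi_B)$, where

$$S(\xi)=W_s(\xi;\widehat\Sigma)+\frac{\varepsilon\|F\xi\|}{s\,\mathrm{tr}\widehat\Sigma}. \tag{5}$$

This step uses no candidate.

**(3) Decision.** For a reported series $g\in\mathbb R^T$ with $Q^\top g\ne0$, compute its exposures $\widehat C=F^\top Q^\top g/\|Q^\top g\|$. Certify it if

$$\frac{\|\widehat C\|^2}{\mathrm{tr}\widehat\Sigma}\ge s\qquad\text{and}\qquad t^*:=\frac{\widehat C^\top Y-\varepsilon\|FY\|}{\|F\widehat C\|}>\widehat c. \tag{6}$$

The statistic can be written as $t^*=t\,(1-\varepsilon/\widehat\rho)$, where $t=\widehat C^\top Y/\|F\widehat C\|$ is the two-pass $t$-statistic and $\widehat\rho=\widehat C^\top Y/\|FY\|$ is the sample relevance. The hurdle guards against mined means. The discount $\varepsilon/\widehat\rho$ guards against mined exposures.

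### 2.4 Statistical Inference

**Theorem 1.** *Suppose that the residuals are Gaussian (Assumption A.1). For every $n$, $\Sigma$, $\alpha$ and $J$:*

*(a) With probability at least $1-\delta$, every series $g\in\mathbb R^T$ satisfying (6) has $\widehat C^\top\alpha>0$.*

*(b) The probability of certifying any candidate with $\lambda_j\le0$ is at most*

$$\delta+\tfrac12J\,(1-\varepsilon^2)^{(\nu-1)/2}. \tag{7}$$

Part (a) places no limit on the search. In particular, if the zoo prices the assets, nothing is certified with probability at least $1-\delta$. Several floors can be used together by adding their values of $\delta$.

For a sense of scale, take $T=426$, $p=100$ and $B=19$. With $\varepsilon=0.4$, a billion candidates add less than $0.002$ to (7). With 21 times as many dates, $\varepsilon=0.08$ does the same. More frequent sampling does not sharpen estimated means (Merton, 1980), but it does increase the search that a factor can withstand.

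Define

$$w(s,\Sigma)=\mathrm E\,W_s(\xi;\Sigma),\qquad \xi\sim\mathcal N(0,\Sigma).$$

**Proposition 1.** *Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\Sigma/\mathrm{tr}\,\Sigma$, with $\sigma_1>s$. Let $Z_i$ be the standardized principal components of $\xi\sim\mathcal N(0,\Sigma)$. Put*

$$f_i(y)=\frac{\sigma_i^2}{\sigma_i^2-y\sigma_i+ys},\qquad d=\min_y\sum_i f_i(y),$$

*where $y\ge0$ ranges over values that keep all denominators positive. Then $W_s(\xi;\Sigma)^2=\min_y\sum_if_i(y)Z_i^2$ almost surely, and*

$$\sqrt{2d/\pi}\le w(s,\Sigma)\le\sqrt d\le s^{-1/2}.$$

*For each $K<n$, $W_s(\xi;\Sigma)\le(Z_1^2+\dots+Z_K^2)^{1/2}+\zeta_K$, where $\mathrm E\zeta_K^2\le\sigma_{K+1}/s^2$.*

The first formula, applied on the range of $\widehat\Sigma$, reduces step (2) to one-dimensional convex minimizations. The last gives the $\chi_K$ critical values in the introduction when $\sigma_{K+1}\to0$.

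**Theorem 2.** *Fix $s,c_0,\rho_0,x>0$ and $k,B$. Consider any sequence of problems with $\nu\to\infty$ and $\|\Sigma\|/\mathrm{tr}\,\Sigma\ge s+c_0$. Suppose that the residuals are Gaussian, or sub-Gaussian with no influential date (Assumption A.1 or A.2). Run the test with floor $s-\nu^{-1/4}$ and a margin satisfying*

$$\varepsilon\to0,\qquad \nu\varepsilon^2/\log(2J)\to\infty.$$

*Then:*

*(a) The probability of certifying any candidate with $\lambda_j\le0$ is at most $\delta+o(1)$.*

*(b) $\mathrm P\{\widehat c>w(s,\Sigma)+x\}\le Be^{-x^2/2}+o(1)$.*

*(c) Any given candidate with $s_j\ge s$, $\rho_j\ge\rho_0$ and $\mu_j\ge w(s,\Sigma)+2x$ is certified with probability at least $1-(B+1)e^{-x^2/2}-o(1)$.*

A suitable margin exists whenever $\log J=o(\nu)$. Throughout this range, the required signal does not depend on $J$. Since $\mu_j$ is proportional to $\sqrt{T_0}\,\lambda_j$, pervasive and relevant factors are detected at the same rate as a prespecified factor.

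## 3 Limits of Any Test

In this section a procedure may be randomized, may know $\Sigma$, and may observe all $J$ candidates. It need not be based on $t$-statistics.

**Theorem 3.** *Suppose that the residuals are Gaussian, and fix $H$, $\Sigma$ and $b_1,\dots,b_J\in\mathcal B(s,\Sigma)$. Let the candidates be the portfolios $g_{jt}=b_j^\top\Sigma^{-1/2}r_t$, and put*

$$m=\mathrm E\max_{j\le J}\frac{Z^\top\Sigma b_j}{\|\Sigma b_j\|},\qquad Z\sim\mathcal N(0,I_n).$$

*(a) Let $x\ge2$ and $m\ge6x+1$. For every procedure of level $\delta$, there are $\alpha$, $\beta$ and $j$ with*

$$s_j\ge s,\qquad \rho_j\ge\frac{s}{1+x},\qquad \mu_j\ge m-6x,$$

*such that candidate $j$ is certified with probability at most $\delta+10e^{-x^2/2}$.*

*(b) Put $L=\lceil16/s^2\rceil$ and $J_0(s)=(1+4\sqrt L)^L$. If $\mathcal B(s,\Sigma)$ is nonempty and $J\ge J_0(s)$, the $b_j$ can be chosen so that $m\ge w(s,\Sigma)-1$.*

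Under the conditions of Theorem 2, take $J\ge J_0(s)$ and $\rho_0\le s/(1+x)$. A signal of $w+2x$ then suffices for our test. If $w\ge6x+2$, a signal of $w-6x-1$ does not suffice for any procedure. The gap involves none of $s$, $\Sigma$, $n$, $p$ and $J$. The proof exchanges the roles of signal and noise, so that a mined false factor and a prespecified true one generate the same data.

Part (a) also shows why a strength floor is needed. With $\Sigma=I$, $s=1/n$ and the $n$ assets as candidates, $m\sim\sqrt{2\log J}$. No procedure then improves on the Bonferroni hurdle to first order.

The last result concerns exponentially large searches. Let $I(\rho)=-\tfrac12\log(1-\rho^2)$.

**Theorem 4.** *Suppose that the residuals are Gaussian. Fix $\rho\in(0,1)$, $s,c_0,\gamma>0$ and $k,B$, and let $\nu\to\infty$.*

*(a) If $\log J\le\nu\{I(\rho)-\gamma\}$, the test with floor $s$ and a suitable fixed $\varepsilon<\rho$ has level $\delta+o(1)$. With probability tending to one, it certifies any given candidate with $s_j\ge s+c_0$, $\rho_j\ge\rho$ and $\mu_j\to\infty$.*

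*(b) If $\log J\ge\nu\{I(\rho)+\gamma\}$, then for all $\Sigma$ and $\mu>0$, every procedure of level $\delta$ has power at most $\delta+o(1)$ against some candidate with relevance $\rho$, signal $\mu$ and strength $\rho^2\|\Sigma\|/\mathrm{tr}\,\Sigma$. This candidate can be chosen to price the assets exactly.*

A Bonferroni test can absorb roughly $e^{t^2/2}$ trials. Theorem 4 replaces this by $e^{\nu I(\rho)}$, even when the $t$-statistic diverges arbitrarily slowly.

## 4 Conclusion

In the model studied here, the cost of data mining for a pervasive and relevant factor is bounded. The optimal worst-case hurdle is determined, up to an additive constant, by the factor's strength and the residual eigenvalues. It stays at that level from $J_0(s)$ trials through all subexponential searches. The test that attains it needs no access to discarded factors.

Several limits should be kept in view. The test assets and the zoo must be fixed in advance. We do not cover $p\ge T$, nontradable controls or serial dependence, all of which Feng, Giglio and Xiu allow for a prespecified factor. The constants in Theorem 3 are crude, so that theorem is informative only for large hurdles. Its least favorable cases allow incomplete models and unrestricted Sharpe ratios. Further economic restrictions, or a known small $J$, may permit lower hurdles. Whether the recently proposed factors clear this hurdle is an empirical question that we have not examined.

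## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3.

Anatolyev, S. and Mikusheva, A. (2022). Factor models with many assets: Strong factors, weak factors, and the two-pass procedure. *Journal of Econometrics*, 229.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89.

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41.

Bohrer, R. (1967). On sharpening Scheffé bounds. *Journal of the Royal Statistical Society B*, 29.

Chen, A. Y. (2022). Do t-statistic hurdles need to be raised? arXiv:2204.10275.

Chen, A. Y. and Dim, C. (2023). High-throughput asset pricing. arXiv:2311.10685.

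Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics*, 42.

Chordia, T., Goyal, A., and Saretto, A. (2020). Anomalies and false rejections. *Review of Financial Studies*, 33.

Fan, J., Shao, Q.-M., and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Annals of Statistics*, 46.

Feng, G., Giglio, S., and Xiu, D. (2017). Taming the factor zoo. Working paper, version of April 4.

Feng, G., Giglio, S., and Xiu, D. (2020). Taming the factor zoo: A test of new factors. *Journal of Finance*, 75.

Giglio, S., Liao, Y., and Xiu, D. (2021). Thousands of alpha tests. *Review of Financial Studies*, 34.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39.

Harvey, C. R., Liu, Y., and Zhu, H. (2016). ... and the cross-section of expected returns. *Review of Financial Studies*, 29.

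Kan, R., Robotti, C., and Shanken, J. (2013). Pricing model performance and the two-pass cross-sectional regression methodology. *Journal of Finance*, 68.

Kan, R. and Zhang, C. (1999). Two-pass tests of asset pricing models with useless factors. *Journal of Finance*, 54.

Kozak, S., Nagel, S., and Santosh, S. (2018). Interpreting factor models. *Journal of Finance*, 73.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing*, 15.

McCloskey, A. and Michaillat, P. (2024). Critical values robust to p-hacking. *Review of Economics and Statistics*.

Merton, R. C. (1980). On estimating the expected return on the market: An exploratory investigation. *Journal of Financial Economics*, 8.

Romano, J. P. and Wolf, M. (2005). Stepwise multiple testing as formalized data snooping. *Econometrica*, 73.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

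Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika*, 40.

White, H. (2000). A reality check for data snooping. *Econometrica*, 68.

## Appendix A Technical Details

### A.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. All statistics are invariant to a common rescaling of returns, so we take $\mathrm{tr}\,\Sigma=1$.

Let $U$ be the matrix with rows $e_t^\top$, and put $\xi_0=U^\top q_0$ and $\Pi=QQ^\top$. Then $Y=a+\xi_0$, $\xi_\ell=U^\top q_\ell$ and $F=Q^\top U/\sqrt\nu$.

For $b\in\mathcal B(s,\Sigma)$, put $u_b=\Sigma b/\|\Sigma b\|$. With $Z=\Sigma^{-1/2}\xi$, we have $W_s(\xi;\Sigma)=\sup_bZ^\top u_b$, a 1-Lipschitz function of $Z$. Let $P_K$ project on the leading $K$ eigenvectors of $\Sigma$, with $P_K=I$ for $K\ge n$. Since $\|\Sigma b\|\ge b^\top\Sigma b\ge s$,

$$|Z^\top(I-P_K)u_b|\le\zeta_K:=\frac{\|(I-P_K)\Sigma Z\|}{s},\qquad \mathrm E\zeta_K^2\le\frac{\sigma_{K+1}}{s^2}\le\frac1{Ks^2}. \tag{A.1}$$

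The moment bound holds whenever $\mathrm EZZ^\top=I$.

### A.2 Technical Assumptions

**Assumption A.1.** Model (1) holds and $(e_t,z_{1t},\dots,z_{Jt})$ is jointly Gaussian.

**Assumption A.2.** Model (1) holds. Every linear combination of $(e_t,z_{1t},\dots,z_{Jt})$ has sub-Gaussian norm at most a fixed multiple of its standard deviation. In addition, $\max_{0\le\ell\le B}\max_t|q_{\ell t}|\to0$.

We use three published inequalities.

* *Gaussian concentration.* A 1-Lipschitz function of a standard normal vector deviates from its mean by more than $x$, in a given direction, with probability at most $e^{-x^2/2}$.
* *Hanson–Wright* (Rudelson and Vershynin, 2013). Let $X$ have independent centered coordinates with bounded sub-Gaussian norms, and let $\Pi$ be an orthogonal projection of rank $\nu$. For $x\in(0,1]$, $\mathrm P(|X^\top\Pi X-\mathrm EX^\top\Pi X|>\nu x)\le2e^{-c\nu x^2}$, where $c$ depends only on the bound.
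* *Anti-concentration* (Chernozhukov et al., 2014). Let $W$ be the supremum of the absolute value of a separable centered Gaussian process with unit variances, and let $\mathrm EW<\infty$. Then $\sup_x\mathrm P(|W-x|\le\gamma)\le4\gamma(\mathrm EW+1)$.

### A.3 Proof of Main Theorems

We use three lemmas, proved in Section A.4.

**Lemma 1.** *Suppose $\|\Sigma\|\ge s+c_0$. Let $V$ be positive semidefinite, let $s'\in(0,1)$, and suppose $\|V-\Sigma\|+|\mathrm{tr}V-1|+|s'-s|\le\Delta$. For $\Delta$ below a constant depending on $(s,c_0)$,*

$$|W_{s'}(\xi;V)-W_s(\xi;\Sigma)|\le\kappa\,\Delta^{1/2}\|\xi\|\quad\text{for all }\xi,$$

*where $\kappa$ depends only on $(s,c_0)$.*

**Lemma 2.** *Under either assumption, $\|\widehat\Sigma-\Sigma\|$ and $|\mathrm{tr}\widehat\Sigma-1|$ are $O_p(\nu^{-1/2})$. For any given candidate, $\|\widehat C-C_j\|=O_p(\nu^{-1/2})$. If $A=(a^\top\Sigma a)^{1/2}>0$, then $\|Fa\|/A=1+O_p(\nu^{-1/2})$ and $\widehat C^\top a/A=\rho_j+O_p(\nu^{-1/2})$.*

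**Lemma 3.** *Under the conditions of Theorem 2, the bounded-Lipschitz distance between the law of $(W_s(\xi_\ell;\Sigma))_{\ell=0}^B$ and the law of $B+1$ independent Gaussian-case copies tends to zero.*

*Proof of Theorem 1.* We start with a deterministic implication. Let $g$ satisfy (6). By the polar decomposition of $F$, we can write $\widehat C=\widehat\Sigma^{1/2}b$ with $\|b\|\le1$. The first condition in (6) gives $b/\|b\|\in\mathcal B(s,\widehat\Sigma)$ and

$$\|F\widehat C\|=\|\widehat\Sigma b\|\ge b^\top\widehat\Sigma b\ge s\,\mathrm{tr}\widehat\Sigma.$$

Hence

$$\frac{\widehat C^\top\xi_0+\varepsilon\|F\xi_0\|}{\|F\widehat C\|}\le S(\xi_0).$$

On the event $\mathcal E=\{S(\xi_0)\le\widehat c\}$, the second condition in (6) therefore implies

$$\widehat C^\top Y-\varepsilon\|FY\|>\widehat C^\top\xi_0+\varepsilon\|F\xi_0\|.$$

Since $Y=a+\xi_0$, the triangle inequality yields

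$$\widehat C^\top a>\varepsilon\|Fa\|\quad\text{on }\mathcal E,\text{ for every certified }g. \tag{A.2}$$

Under Assumption A.1, the vectors $\xi_0,\dots,\xi_B$ are i.i.d. and independent of $F$. Their scores are exchangeable, so $\mathrm P(\mathcal E^c)\le k/(B+1)$. This proves (a).

For (b), note that (A.2) is impossible if $a=0$. Suppose $a\neq0$ and $\lambda_j\le0$. Put $y=Q^\top Ua$. Then $Q^\top g_j=c\,y+\tau X$, where $c\le0$, $\tau\ge0$, and $X\sim\mathcal N(0,I_\nu)$ is independent of $y$. Inequality (A.2) says that the cosine between $Q^\top g_j$ and $y$ exceeds $\varepsilon$. This cosine equals $-1$ if $\tau=0$, and otherwise is nondecreasing in $c$. The probability is thus at most that for $c=0$, which is

$$\frac{\int_0^\phi\sin^{\nu-2}\theta\,d\theta}{2\int_0^{\pi/2}\sin^{\nu-2}\theta\,d\theta}\le\tfrac12\sin^{\nu-1}\phi,\qquad\phi=\arccos\varepsilon.$$

The inequality follows from the substitution $\sin\theta=\sin\phi\sin\psi$, for which $d\theta\le\sin\phi\,d\psi$. A union bound over $j$ gives (7). □

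*Proof of Proposition 1.* Work in the eigenbasis of $\Sigma$, and let $D=\mathrm{diag}((s-\sigma_i)/\sigma_i^2)$. The vectors $u_b$ are exactly the unit vectors with $u^\top Du\le0$, and $f_i(y)=1/(1+yD_{ii})$. For such $u$ and any admissible $y$, Cauchy–Schwarz gives

$$(Z^\top u)^2\le\Big(\sum_if_i(y)Z_i^2\Big)\,u^\top(I+yD)u\le\sum_if_i(y)Z_i^2. \tag{A.3}$$

Conversely, let $v$ have no zero coordinate. Because $D_{11}<0$, the admissible set is an interval $[0,\bar y)$, and the convex function $\sum_if_i(y)v_i^2$ diverges at $\bar y$. Let $y^*$ minimize it, and put $u_i=f_i(y^*)v_i$. The first-order conditions are $u^\top Du\le0$ and $y^*u^\top Du=0$. Thus $u/\|u\|$ is feasible and

$$\|u\|^2=u^\top(I+y^*D)u=v^\top u=\sum_if_i(y^*)v_i^2.$$

Taking $v=Z$ proves the formula for $W_s^2$. Taking $v_i=\mathrm{sign}(Z_i)$ gives $W_s\ge\sum_if_i(y^*)|Z_i|/\sqrt d$, whose mean is $\sqrt{2d/\pi}$.

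Jensen's inequality and (A.3) give $w\le\sqrt d$. Since $\sigma_i^2-s\sigma_i+s^2\ge s\sigma_i$, the value $y=s$ is admissible and $d\le\sum_i\sigma_i/s=1/s$. The last claim is (A.1). □

*Proof of Theorem 2.* We have $\mathrm E\|\xi_\ell\|^2=1$ and $\varepsilon\to0$. Lemmas 1 and 2 therefore give

$$S(\xi_\ell)=W_s(\xi_\ell;\Sigma)+o_p(1),\qquad\ell=0,\dots,B. \tag{A.4}$$

(a) Let $W_0,\dots,W_B$ be the independent copies in Lemma 3, and let $W_{(k)}$ be the $k$th largest of $W_1,\dots,W_B$. For each $\gamma>0$, (A.4) and Lemma 3 imply

$$\mathrm P(\mathcal E^c)\le\mathrm P(W_0>W_{(k)}-\gamma)+o(1)\le\delta+4\gamma(s^{-1/2}+1)+o(1).$$

The last step uses exchangeability and anti-concentration, which applies because $\mathcal B(s,\Sigma)$ is symmetric. Hence $\mathrm P(\mathcal E^c)\le\delta+o(1)$.

It remains to bound the probability of the inequality in (A.2) when $a\ne0$ and $\lambda_j\le0$. Put $y=Ua/(a^\top\Sigma a)^{1/2}$, so that $\mathrm Ey_tz_{jt}\le0$. Apply Hanson–Wright to $y$, $z_j$ and $y\pm z_j$. Outside an event of probability $8e^{-c\nu\varepsilon^2}$,

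$$y^\top\Pi y\ge\nu/2,\qquad z_j^\top\Pi z_j\ge\nu/2,\qquad y^\top\Pi z_j\le\nu\varepsilon/2.$$

The cosine is then at most $\varepsilon$. Finally, $8Je^{-c\nu\varepsilon^2}\to0$.

(b) This follows from (A.4), Lemma 3, Gaussian concentration and a union bound over the $B$ placebos.

(c) By Lemma 2, the sample strength is $s_j+O_p(\nu^{-1/2})$. It exceeds the floor with probability tending to one. Put $v=(C_j^\top\Sigma C_j)^{1/2}$. Since $\|\Sigma^{-1/2}C_j\|\le1$, we have $v\ge\|C_j\|^2\ge s$. Lemma 2 then gives $\|F\widehat C\|=v(1+o_p(1))$. Using $\|FY\|\le\|Fa\|+\|F\xi_0\|$ and $\mu_j=A\rho_j/v$, we obtain

$$t^*\ge\mu_j\Big(1-\frac{\varepsilon}{\rho_j}+o_p(1)\Big)+\frac{C_j^\top\xi_0}{v}-\varepsilon\,O_p(1)+o_p(1). \tag{A.5}$$

The variable $C_j^\top\xi_0/v$ is asymptotically standard normal, by Lyapunov's theorem under Assumption A.2. Since $w\le s^{-1/2}$ and $\rho_j\geq\rho_0$,

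$$t^*\ge w+2x+C_j^\top\xi_0/v+o_p(1).$$

Combine the normal tail bound with (b). □

*Proof of Theorem 3.* (a) For each $\alpha$, set $\beta^\top=-(H^\top H)^{-1}H^\top\iota\,\alpha^\top$. Then

$$R=q_0Y^\top+(I-q_0q_0^\top)U.$$

The second term is independent of $Y$, and its law does not involve $\alpha$. The candidates are known functions of $R$. So the problem reduces to observing

$$\widetilde Y=\Sigma^{-1/2}Y=\theta+Z,\qquad\theta=\Sigma^{-1/2}a,\qquad Z\sim\mathcal N(0,I_n).$$

Write $u_j=u_{b_j}$. Since $C_j=\Sigma^{1/2}b_j$,

$$s_j\ge s,\qquad\mu_j=\theta^\top u_j,\qquad\rho_j=\mu_j\|\Sigma b_j\|/\|\Sigma\theta\|.$$

Let $V,V_1,V_2$ be independent standard normal vectors. Let $j^*$ maximize $V^\top u_j$, and let $M$ be the maximum. Define $\phi\in(0,\pi/6]$ by $\sin\phi=2x/m$. We compare two ways of generating $(\widetilde Y,j^*)$.

*A mined factor.* Set

$$\theta_0=-V\sin\phi+V_1\cos\phi,\qquad Z_0=V\cos\phi+V_1\sin\phi,\qquad\widetilde Y=\theta_0+Z_0.$$

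The vectors $\theta_0$ and $Z_0$ are independent and standard normal. So this is the model with a randomly drawn parameter. The signal of $j^*$ is

$$-M\sin\phi+V_1^\top u_{j^*}\cos\phi.$$

It is nonpositive when $M\ge m-x$ and $V_1^\top u_{j^*}\le x$, because $m-x\ge m/2$. Each condition fails with probability at most $\omega:=e^{-x^2/2}$. By (2),

$$\mathrm P(j^*\text{ is certified})\le\delta+2\omega. \tag{A.6}$$

*A prespecified factor.* Set

$$\theta_1=(\cos\phi-\sin\phi)V+\sqrt{\sin2\phi}\,V_2,\qquad\widetilde Y=\theta_1+V_1.$$

Given $(V,V_2)$, this is the model with fixed parameter $\theta_1$ and fixed index $j^*$.

In both constructions,

$$\widetilde Y\mid V\sim\mathcal N\big((\cos\phi-\sin\phi)V,\ (1+\sin2\phi)I\big).$$

The pair $(\widetilde Y,j^*)$ therefore has the same law in both, and (A.6) also holds in the second.

Let $G$ be the event that $M\ge m-x$, $V_2^\top u_{j^*}\ge-x$ and $\|\Sigma\theta_1\|\le1+x$. It depends only on $(V,V_2)$. We have $\theta_1\sim\mathcal N(0,I)$ and $\|\Sigma\|\le\|\Sigma\|_{\mathrm F}\le1$, so concentration gives $\mathrm P(G)\ge1-3\omega$. On $G$,

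$$\mu_{j^*}\ge(1-2\sin\phi)(m-x)-x\ge m-6x\ge1,\qquad\rho_{j^*}\ge\frac{s}{1+x}.$$

For some realization in $G$, the conditional probability of certifying $j^*$ is at most $(\delta+2\omega)/(1-3\omega)$. Since $\omega<1/6$, this is at most $\delta+10\omega$.

(b) Choose $b_1,b_2,\dots$ so that the points $P_Lu_{b_j}$ form a maximal $1/(2\sqrt L)$-separated subset of $\{P_Lu_b:b\in\mathcal B(s,\Sigma)\}$. A volume comparison shows that there are at most $J_0(s)$ of them. Repeat candidates if necessary to obtain $J$. By maximality and (A.1),

$$w-m\le\frac{\mathrm E\|P_LZ\|}{2\sqrt L}+2\,\mathrm E\zeta_L\le\frac12+\frac{2}{s\sqrt L}\le1.\qquad\square$$

*Proof of Theorem 4.* (a) Choose $\varepsilon\in(0,\rho)$ with $I(\varepsilon)>I(\rho)-\gamma/2$. The second term of (7) then vanishes. By Lemma 2, the candidate passes the strength floor with probability tending to one. Also,

$$S(\xi_\ell)\le\frac{2\|\widehat\Sigma\|^{1/2}\|\xi_\ell\|}{s\,\mathrm{tr}\widehat\Sigma}=O_p(1).$$

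The derivation of (A.5) remains valid for fixed $\varepsilon$, and gives $t^*\to\infty$ in probability.

(b) Let $v$ be a leading unit eigenvector of $\Sigma$. Set $a=\mu\sqrt{\sigma_1}\,v$, fix $\beta$, and put $y_t=v^\top e_t/\sqrt{\sigma_1}$. Under $\mathrm P_0$, all $z_{jt}$ are independent standard normals, independent of returns. Then every $\lambda_j$ is zero, so the probability of any certification is at most $\delta$.

Under $\mathrm P_1$, draw one index uniformly and replace its residual by $\rho y_t+\sqrt{1-\rho^2}\,z_{jt}$. This candidate has $C_j=\rho\sqrt{\sigma_1}\,v$, which is proportional to $\alpha$. Its strength, relevance and signal are as stated.

Under both laws, draw the coefficients $(c_j,\eta_j)$ independently so that $c_j\iota+H\eta_j\sim\mathcal N(0,\tau^2P)$, where $P$ projects on $(\iota,H)$. Given returns, the projection $Pg_j$ of the altered candidate has law $\mathcal N(\rho Py,(\tau^2+1-\rho^2)P)$ instead of $\mathcal N(0,(\tau^2+1)P)$. For fixed $T$, the expected total variation distance between these laws vanishes as $\tau\to\infty$. At a cost $o(1)$, we may therefore give $Pg_j$ its $\mathrm P_0$ law.

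There remain $\nu'=\nu+B$ orthonormal coordinates. The likelihood ratio of $\mathrm P_1$ to $\mathrm P_0$ is $J^{-1}\sum_j\Lambda_j$, where, in these coordinates,

$$\log\Lambda_j=\sum_{i=1}^{\nu'}\Big\{I(\rho)+\frac{z_{ji}^2}{2}-\frac{(z_{ji}-\rho y_i)^2}{2(1-\rho^2)}\Big\}.$$

Under $\mathrm P_0$ and given returns, the $\Lambda_j$ are i.i.d. with mean one. For the altered candidate, the summands are i.i.d. with mean $I(\rho)$ and variance $\rho^2$.

Put $\bar\Lambda=\exp\{\nu(I(\rho)+\gamma/2)\}$. By Chebyshev's inequality, the probability $\pi_\nu$ that the altered candidate has $\Lambda_j>\bar\Lambda$ tends to zero. Split each $\Lambda_j$ at $\bar\Lambda$, and bound the conditional variance of the truncated part. This gives

$$\mathrm E_0\Big|J^{-1}\sum_j\Lambda_j-1\Big|\le2\pi_\nu+\sqrt{\bar\Lambda/J}\to0.$$

The probability of any certification under $\mathrm P_1$ is thus at most $\delta+o(1)$. The same bound holds for some fixed index and coefficients. □

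### A.4 Proof of Lemmas

*Proof of Lemma 1.* Let $b\in\mathcal B(s',V)$. Then $b^\top\Sigma b\ge s-3\Delta$. Let $v$ be a leading unit eigenvector of $\Sigma$ with $v^\top b\ge0$, and put $\tau=\sqrt{3\Delta/c_0}$. We have

$$(b+\tau v)^\top(\Sigma-sI)(b+\tau v)\ge-3\Delta+\tau^2c_0=0.$$

Thus $b'=(b+\tau v)/\|b+\tau v\|$ belongs to $\mathcal B(s,\Sigma)$, and $\|b'-b\|\le2\tau$. The standard inequality $\|V^{1/2}-\Sigma^{1/2}\|\le\|V-\Sigma\|^{1/2}$ gives

$$\|V^{1/2}b-\Sigma^{1/2}b'\|\le\Delta^{1/2}+2\tau,\qquad\|Vb-\Sigma b'\|\le\Delta+2\tau.$$

For small $\Delta$, both $\|Vb\|$ and $\|\Sigma b'\|$ are at least $s/2$. The vectors $V^{1/2}b/\|Vb\|$ and $\Sigma^{1/2}b'/\|\Sigma b'\|$ therefore differ by at most $\kappa\Delta^{1/2}$. This proves one direction.

For small $\Delta$ we also have $\|V\|\ge s'\,\mathrm{tr}V+c_0/2$. The same argument with the roles reversed proves the other direction. □

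*Proof of Lemma 2.* Let $(X_t,X_t')$ be i.i.d. pairs of centered vectors whose norms have fourth moments at most $\kappa$. Expand the square, and use $\mathrm{tr}\,\Pi=\sum_{t,t'}\Pi_{tt'}^2=\nu$. Terms containing an unpaired date have mean zero, so

$$\mathrm E\Big\|\nu^{-1}\sum_{t,t'}\Pi_{tt'}X_tX_{t'}'^{\top}-\mathrm EX_1X_1'^{\top}\Big\|_{\mathrm F}^2\le\frac{3\kappa}{\nu}.$$

The same bound holds with inner products in place of outer products. Under either assumption, Minkowski's inequality and $\mathrm{tr}\,\Sigma=1$ bound $\mathrm E\|e_t\|^4$ by a constant. Apply the display to pairs chosen from $e_t$, $z_{jt}$ and $a^\top e_t/A$. The claims follow because

$$\widehat\Sigma=\frac{U^\top\Pi U}{\nu},\qquad\widehat C=\frac{U^\top\Pi z_j/\nu}{(z_j^\top\Pi z_j/\nu)^{1/2}}.\qquad\square$$

*Proof of Lemma 3.* Under Assumption A.1 the two laws coincide. Under Assumption A.2, put $Z^{(\ell)}=\Sigma^{-1/2}\xi_\ell$ and fix $K$. By (A.1), replacing each $Z^{(\ell)}$ by $P_KZ^{(\ell)}$ changes its supremum by at most $1/(s\sqrt K)$ in mean. The same is true for the Gaussian copies.

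The truncated suprema are 1-Lipschitz functions of at most $(B+1)K$ coordinates. These coordinates have identity covariance because the $q_\ell$ are orthonormal. They are weighted sums over independent dates with bounded third moments, and $\sum_t|q_{\ell t}|^3\le\max_t|q_{\ell t}|\to0$. Lyapunov's theorem shows that their bounded-Lipschitz distance from a standard normal vector vanishes. Let $\nu\to\infty$ and then $K\to\infty$. □
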